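\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Conditions for the Optimality of Threshold Self-Preemption in Multi-Source Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We optimize preemption at a bufferless server shared by any number of Poisson sources, where an update in service can be replaced only by a new update of the same source. Service times have positive densities and finite second moments. Moltafet \emph{et al.} recently computed the average age of information (AoI) and peak AoI when the replacement probability is an arbitrary function of the elapsed service time, and they tuned threshold rules numerically. We prove optimality results for this system. For the weighted peak AoI, we determine the minimum over all causal self-preemptive policies. The problem separates into one problem per source. Each of these is solved by a unique threshold under a hazard-rate condition that holds for gamma, Weibull, lognormal, log-logistic and decreasing-hazard laws. For the weighted average AoI, we prove that thresholds are optimal among all elapsed-time rules for lognormal and decreasing-hazard laws, and for gamma, Weibull and log-logistic laws of shape at least two. This holds for arbitrary arrival rates, provided that either the sources have equal weights and a common service law, or the probabilities of admission to an idle server are optimized as well. Two examples show that thresholds can be suboptimal without such hypotheses.
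\end{abstract}

\begin{IEEEkeywords}
Age of information, hazard rate, optimal control, peak age of information, preemption, threshold policy.
\end{IEEEkeywords}

\section{Introduction}

A monitor that tracks remote processes needs recent samples of each of them. The age of information (AoI) of a source is the time since the generation of its latest delivered update \cite{kaul,survey}, and the peak AoI (PAoI) is the value of this age just before a delivery \cite{costa}. When a fresh update finds the server busy, replacing the update in service gives newer information but loses the work already done. This paper asks which replacement rule is best when several sources share the server.

\subsection{Background and Related Work}

For bufferless multi-source queues with general service times, most results evaluate a prescribed policy. The PAoI without preemption is studied in \cite{huang}, global preemption in \cite{najm}, and self-preemption in \cite{mgf}. Preemption with fixed probabilities is treated in \cite{dogan,prob}.

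The work closest to ours is that of Moltafet, Akar, Ulukus, Codreanu and Yates \cite{source}, which extends the single-source study \cite{single}. There, an update of source $c$ that has been in service for time $x$ is replaced by a new source-$c$ arrival with probability $p_c(x)$. Theorems~1 and~2 of \cite{source} give the average PAoI and AoI for arbitrary functions $p_c$. The authors then tune constant probabilities and thresholds by numerical search. Thresholds are never worse in their experiments, and the single-source objectives appear to be unimodal in the threshold. They give no optimality proof.

Optimality results are known in related models. If a task can be restarted at any instant, a fixed cutoff minimizes its mean completion time \cite{luby,pal}. A fixed cutoff also minimizes the PAoI of a single source that generates updates at will \cite{champati}. Controlled generation is further studied in \cite{banerjee} for the AoI and in \cite{zhu} for the multi-source PAoI. With random arrivals, preemption must wait for an arrival, so the whole function $p_c$ matters and not only the first point at which it is positive. For one source in discrete time, \cite{multi} shows that deterministic policies suffice and finds numerical gains from observing the AoI. For one source in continuous time, Li, \.Ince and Uysal \cite{li} derive optimality equations over causal policies. They deduce that a constant threshold is optimal for exponential service, and they compute AoI-dependent policies for other laws.

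\subsection{Motivation and Contributions}

The formulas of \cite{source} leave open whether some other functions $p_c$ outperform thresholds. We know of no earlier answer for several sources with non-exponential service. Our contributions are as follows.

\begin{itemize}
\item We determine the minimum weighted PAoI over all causal self-preemptive policies, including those that observe every age. The problem separates across sources. Under a shape condition on the hazard rate, each source has a unique optimal rule, this rule is a threshold, and the objective is unimodal in each threshold.
\item The weighted AoI does not separate. We nevertheless prove that every optimal choice of the functions $p_c$ consists of thresholds, for the service laws and in the two settings of Theorem~\ref{thm:aoi}. These include the dual-source lognormal system of \cite{source}, and its extension to any number of sources and any arrival rates.
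\item We show that an increasing hazard rate does not by itself make a threshold optimal. We also show that a competing source can make every threshold suboptimal for a lognormal source.
\end{itemize}

We use three known ideas. Ratios are linearized as in \cite{dinkelbach}. Lemma~\ref{lem:switch} is a maximum-principle argument; see \cite{debruyne} for bang-bang policies in restart control. The lognormal case adapts Glaser's method for finding the shape of a hazard rate \cite{glaser}. The main additional step is Lemma~\ref{lem:signs}, which controls the signs of the costs that the sources impose on each other.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:examples} checks the hypotheses for standard distributions and presents the two counterexamples. Section~\ref{sec:conclusions} concludes.

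\section{System Model and Main Results}\label{sec:model}

Sources $c=1,\dots,C$ send updates to one server with no waiting room, according to independent Poisson processes of rates $\lambda_c>0$. Service times are independent of each other and of the arrivals. Throughout, the service time $S_c$ of source $c$ has a density $f_c$ that is positive on $(0,\infty)$, and $\E[S_c^2]<\infty$. We write $\bar F_c(x)=\Pr(S_c>x)$ and $q_c=f_c/\bar F_c$ for its tail and hazard rate.

\subsection{Packet Management Policy}

A source-$c$ arrival that finds the server idle is admitted with probability $a_c\in(0,1]$, independently of everything else. We put $\mu_c=a_c\lambda_c$ and $\mu=\sum_c\mu_c$. The model of \cite{source} is the case $a_c=1$. An arrival that finds another source in service is lost. An arrival that finds its own source in service either replaces that update or is lost.

A \emph{rule} is a measurable function $p_c:[0,\infty)\to[0,1]$ that gives the replacement probability in terms of the elapsed service time. Rules that agree almost everywhere (a.e.) are identified. A \emph{threshold rule} is $p_c(x)=\one\{x>\tau_c\}$ with $\tau_c\in[0,\infty]$. The values $\tau_c=0$ and $\tau_c=\infty$ give the fully preemptive (FP) and non-preemptive (NP) rules.

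More generally, a \emph{causal policy} may base each replacement decision on the entire observed history and on independent randomization. It does not know the service time of an unfinished update.

\subsection{AoI and PAoI}

Fix weights $w_c>0$ with $\sum_cw_c=1$, and suppose first that each source uses a rule. Let $U_c$ be the system time of a delivered source-$c$ update and $V_c$ the time between two consecutive source-$c$ deliveries. The system regenerates at each delivery, so the average PAoI and AoI are \cite[Sec.~II-B]{source}
\begin{align}\label{eq:renewal}
\E[\Phi_c]=\E[U_c]+\E[V_c],\qquad \E[\Delta_c]=\E[U_c]+\frac{\E[V_c^2]}{2\E[V_c]}.
\end{align}
The weighted AoI is $\bar\Delta=\sum_cw_c\E[\Delta_c]$.

A causal policy need not have a steady state. Start it with an idle server and all ages equal to zero. Among the first $N$ deliveries, let $N_c$ be the number from source $c$ and $\Sigma_c$ the sum of their peak ages. The weighted PAoI is
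\begin{align}\label{eq:causal}
\bar\Phi=\liminf_{N\to\infty}\sum_cw_c\frac{\E[\Sigma_c]}{\E[N_c]}.
\end{align}
Section~\ref{sec:paoi} verifies that this equals $\sum_cw_c\E[\Phi_c]$ when each source uses a rule.

\subsection{Summary of the Main Results}

An \emph{episode} of source $c$ runs from its admission to an idle server until its next delivery. Under a rule $p_c$, let $b_c$ be the mean episode length and let $u_c=\E[U_c]$. Both depend only on $(\lambda_c,f_c,p_c)$ and are given by \eqref{eq:bus} below. We put $Z=1+\sum_j\mu_jb_j$, so that source $c$ occupies the server for a fraction $\mu_cb_c/Z$ of the time.

\begin{definition}
A service law is \emph{regular} if its hazard rate $q$ is continuous on $(0,\infty)$ and there is $x_0\in[0,\infty]$ such that $\ln q(x)$ is a concave function of $\ln x$ on $(0,x_0)$ and $q$ is nonincreasing on $(x_0,\infty)$. It has \emph{decreasing failure rate} (DFR) if this holds with $x_0=0$.
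\end{definition}

Gamma, Weibull, lognormal and log-logistic laws are regular; see Section~\ref{sec:laws}.

\begin{theorem}[Minimum PAoI]\label{thm:paoi}
Fix the admission probabilities, and define
\begin{align}\label{eq:omega}
K=\sum_j\frac{w_j}{\mu_j},\qquad \omega_c=\frac{w_c}{K\mu_c},\qquad \nu_c=\min_{p_c}\,(b_c+\omega_cu_c).
\end{align}
\begin{itemize}
\item[(a)] The minimum of $\bar\Phi$ over all causal policies is
\begin{align}\label{eq:minpaoi}
K\Big(1+\sum_c\mu_c\nu_c\Big).
\end{align}
Rules $p_1,\dots,p_C$ attain it if and only if each $p_c$ attains $\nu_c$.
\item[(b)] If $S_c$ is regular, exactly one rule attains $\nu_c$. It is a threshold rule with a finite threshold $\tau_c^*$, and $\tau_c^*=0$ if $S_c$ is DFR. As a function of the threshold, $b_c+\omega_cu_c$ is strictly decreasing on $[0,\tau_c^*]$ and strictly increasing on $[\tau_c^*,\infty)$.
\end{itemize}
\end{theorem}

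\begin{theorem}[Minimum AoI]\label{thm:aoi}
Let $C$ and $\lambda_1,\dots,\lambda_C$ be arbitrary, and consider either of two settings.
\begin{itemize}
\item[(A)] The weights and service laws are arbitrary, and $\bar\Delta$ is minimized over all rules and all admission probabilities.
\item[(B)] All $a_c=1$, the weights are equal, the sources have a common service law, and $\bar\Delta$ is minimized over all rules.
\end{itemize}
A minimizer exists. At every minimizer, $p_c$ is a threshold rule for each source $c$ that satisfies at least one of the following conditions:
\begin{itemize}
\item[(i)] $S_c$ is DFR, in which case the threshold is zero;
\item[(ii)] $S_c$ is lognormal;
\item[(iii)] $1/q_c(x)$ and $x/q_c(x)$ are convex on $(0,\infty)$, as for gamma and Weibull laws of shape at least $2$ and log-logistic laws of shape greater than $2$;
\item[(iv)] $S_c$ is regular and $\mu_cb_c/Z\le w_c$ at that minimizer. The inequality always holds if $C=1$.
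\end{itemize}
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:paoi}, the other sources affect source $c$ only through $\omega_c$. Its optimal rule does not depend on their service laws or on their rules. For regular laws, the joint PAoI search of \cite{source} can thus be replaced by $C$ independent unimodal line searches, which give the global optimum.
\end{remark}

\begin{remark}
Theorem~\ref{thm:aoi} compares rules that depend on the elapsed service time, as in \cite{source}. It does not assert optimality among causal policies, since observing the AoI can help even with one source \cite{multi,li}. It also does not assert that the optimal thresholds are unique.
\end{remark}

\section{Derivation of the Optimal Rules}\label{sec:proof}

We first describe each rule by three numbers and then minimize a linear function of these numbers. Both theorems are reduced to that linear problem. The source index is omitted when only one source is involved, and integrals without limits are over $(0,\infty)$. By Chebyshev's inequality we mean that two functions of one variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

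\subsection{Step 1: Episodes and the Two Objectives}

For a rule $p$, put $g(x)=\exp(-\lambda\int_0^xp)$ and $\pi=\bar Fg$. As $p$ varies, $g$ ranges over
\begin{align*}
\mathcal G_\lambda=\{g:\ g(0)=1,\ g\text{ is nonincreasing},\ e^{\lambda x}g(x)\text{ is nondecreasing}\}.
\end{align*}
Define
\begin{align}\label{eq:bus}
\varepsilon=\int fg,\qquad b=\frac1\varepsilon\int\pi,\qquad u=\frac1\varepsilon\int xfg,\qquad s=\frac1\varepsilon\int x\pi,\qquad m=s+b(b-u).
\end{align}
Note that $\varepsilon\ge\E[e^{-\lambda S}]>0$.

\begin{lemma}\label{lem:episode}
The episode length $B$ and the system time $U$ of the delivered update satisfy $\E[B]=b$, $\E[B^2]=2m$ and $\E[U]=u>0$. Moreover,
\begin{align}\label{eq:basic}
\varepsilon(b-u)=\lambda\int x\pi p\ge0,\qquad s\ge u^2/2.
\end{align}
The set of triples $(b,u,s)$ produced by rules is convex and compact.
\end{lemma}

\begin{Proof}
The time $T$ that one update spends in service has tail $\pi$. It ends in a delivery with density $fg$ and in a preemption with density $\lambda p\pi$. Hence $\E[U]=u$, and splitting $\E[T]=\varepsilon b$ between the two outcomes gives the identity in \eqref{eq:basic}. Also, $2\varepsilon s=\E[T^2]\ge\varepsilon\E[U^2]\ge\varepsilon u^2$.

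An episode contains a geometric number of updates, so $\E[B^2]<\infty$. Conditioning on the first update gives
\begin{align*}
\E[B]=\varepsilon b+(1-\varepsilon)\E[B],\qquad
\E[B^2]=2\varepsilon s+2\varepsilon(b-u)\E[B]+(1-\varepsilon)\E[B^2],
\end{align*}
which yields the two moments.

The set $\mathcal G_\lambda$ is convex, and it is compact under locally uniform convergence by the Arzel\`a--Ascoli theorem. The triple is continuous in $g$ by dominated convergence. Finally, the triple of $tg_1+(1-t)g_2$ is the convex combination of the two triples with weights proportional to $t\varepsilon_1$ and $(1-t)\varepsilon_2$. As $t$ runs through $[0,1]$, it covers the whole segment between them.
\end{Proof}

For $a_c=1$, the next lemma is a rearrangement of Theorems~1 and~2 of \cite{source}.

\begin{lemma}\label{lem:formula}
Let $v_c=Z/\mu_c$ and $R=\sum_jm_j/v_j$. Then
\begin{align}\label{eq:formula}
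\E[\Phi_c]=u_c+v_c,\qquad \E[\Delta_c]=u_c+v_c-b_c+R.
\end{align}
\end{lemma}

\begin{Proof}
Write $V_c=W+B_c$, where $W$ is the wait for the next source-$c$ admission and is independent of $B_c$. The total idle time $X$ during $W$ is exponential with rate $\mu_c$. Given $X$, the numbers of episodes of the sources $j\ne c$ are independent Poisson variables with means $\mu_jX$. Thus
\begin{align*}
\E[W\mid X]=(Z-\mu_cb_c)X,\qquad \mathrm{Var}(W\mid X)=2X\sum_{j\ne c}\mu_jm_j.
\end{align*}
It follows that $\E[W]=v_c-b_c$ and $\E[W^2]/2=\E[W]^2+\sum_{j\ne c}\mu_jm_j/\mu_c$. Therefore $\E[V_c]=v_c$ and $\E[V_c^2]/2=v_c\E[W]+v_cR$. Substitution in \eqref{eq:renewal} completes the proof.
\end{Proof}

\subsection{Step 2: Minimizing a Linear Cost}

We say that a function on $(0,\infty)$ has a \emph{single dip} $(x_1,x_2)$, where $0\le x_1\le x_2\le\infty$, if it is negative a.e.\ on $(x_1,x_2)$ and positive a.e.\ elsewhere. Suppose that $h$ has a single dip and is integrable on $(x,\infty)$ for every $x>0$. Then its tail integral $\int_x^\infty h$ is strictly decreasing on $(0,x_1)$, strictly increasing on $(x_1,x_2)$ and strictly decreasing on $(x_2,\infty)$, and it tends to zero. Consequently, the tail integral also has a single dip, and it has at most two zeros.

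\begin{lemma}\label{lem:switch}
Let $\alpha,\beta,\gamma$ be real, and let $p$ minimize $\alpha b+\beta u+\gamma s$ over all rules, with minimum $\nu$. Put
\begin{align}\label{eq:kappa}
\kappa(x)=\alpha+\gamma x-(\nu-\beta x)q(x),\qquad H(x)=\int_x^\infty\pi\kappa.
\end{align}
Then $H(0)=0$, $p=1$ a.e.\ on $\{H>0\}$, and $p=0$ a.e.\ on $\{H<0\}$. If $\kappa$ has a single dip $(x_1,x_2)$, then $p$ is a threshold rule, with threshold zero if $x_1=0$.
\end{lemma}

\begin{Proof}
The function $\bar F\kappa$ is integrable. For any $\tilde g\in\mathcal G_\lambda$, with the quantities \eqref{eq:bus} marked by tildes,
\begin{align}\label{eq:linear}
\int\bar F\tilde g\kappa=\tilde\varepsilon\,(\alpha\tilde b+\beta\tilde u+\gamma\tilde s-\nu)\ge0.
\end{align}
Equality holds at $\tilde g=g$, so $H(0)=0$.

Let $\psi$ have bounded support and let $p+\psi$ be a rule. Apply \eqref{eq:linear} to $p+t\psi$ and differentiate at $t=0+$. This gives
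\begin{align*}
0\le-\lambda\int\pi(x)\kappa(x)\int_0^x\psi(y)\,dy\,dx=-\lambda\int\psi H.
\end{align*}
The choices $\psi=(1-p)\one\{H>0,\,x\le n\}$ and $\psi=-p\one\{H<0,\,x\le n\}$, for all $n$, give the asserted values of $p$.

Suppose that $\kappa$ has a single dip. Then $H$ starts at zero, strictly decreases on $(0,x_1)$, strictly increases on $(x_1,x_2)$, strictly decreases on $(x_2,\infty)$, and tends to zero. Hence $H<0$ on $(0,\tau)$ and $H>0$ on $(\tau,\infty)$ for some $\tau\in[0,\infty]$, with $\tau=0$ if $x_1=0$.
\end{Proof}

\begin{lemma}\label{lem:regular}
Let $S$ be regular, $\alpha,\nu>0$, $\beta,\gamma\ge0$ and $\beta+\gamma>0$. Then the function $\kappa$ in \eqref{eq:kappa} has a single dip. If $S$ is DFR, one can take $x_1=0$.
\end{lemma}

\begin{Proof}
If $\beta x\ge\nu$, then $\kappa(x)>0$. Otherwise, with $x=e^y$, the sign of $-\kappa(x)$ is that of
\begin{align}\label{eq:logform}
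\ln q(e^y)+\big[\ln(\nu-\beta e^y)-\ln(\alpha+\gamma e^y)\big].
\end{align}
The bracket is strictly concave and strictly decreasing in $y$. So \eqref{eq:logform} is continuous, strictly concave for $e^y<x_0$, and strictly decreasing for $e^y>x_0$. It is therefore positive on an interval, possibly empty, and has at most two zeros. If $x_0=0$, it is strictly decreasing throughout.
\end{Proof}

\subsection{Step 3: Minimization of the PAoI}\label{sec:paoi}

\subsubsection{Proof of Theorem~\ref{thm:paoi}(a)}

The minima $\nu_c$ exist by Lemma~\ref{lem:episode}. For rules, \eqref{eq:formula} gives
\begin{align}\label{eq:separate}
\sum_cw_c\E[\Phi_c]=K\Big(1+\sum_c\mu_c(b_c+\omega_cu_c)\Big).
\end{align}

Now take any causal policy, and condition on the history at an instant when a source-$c$ update enters service. Let $\Theta$ be the elapsed time at which the policy would preempt this update if its service never ended. Then $\Theta$ is independent of the service time of the update. Preemption requires a source-$c$ arrival, so
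\begin{align*}
\Pr(\Theta>x+y)\ge e^{-\lambda_cy}\Pr(\Theta>x),\qquad x,y\ge0.
\end{align*}
The conditional tail of $\Theta$ thus belongs to $\mathcal G_{\lambda_c}$. By \eqref{eq:linear} with $(\alpha,\beta,\gamma)=(1,\omega_c,0)$, the time $T$ that the update spends in service satisfies
\begin{align*}
\E\big[T+(\omega_cT-\nu_c)\one\{\text{the update is delivered}\}\,\big|\,\text{history}\big]\ge0.
\end{align*}
Each update is delivered with conditional probability at least $\E[e^{-\lambda_cS_c}]$, and the conditional mean of $T$ is at most $\E[S_c]$. We may therefore sum over the updates of an episode. Given the history at its start, every source-$c$ episode satisfies
\begin{align}\label{eq:perepisode}
\E[B+\omega_cU]\ge\nu_c.
\end{align}

Let $c_n$, $B^{(n)}$ and $U^{(n)}$ be the source, the length and the delivered system time of the $n$th episode, and let $I^{(n)}$ be the preceding idle time. Under every causal policy, $\E[I^{(n)}]=1/\mu$, and $c_n=c$ with probability $\mu_c/\mu$ independently of the history up to the previous delivery. In particular, $\E[N_c]=N\mu_c/\mu$.

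The sum $\Sigma_c$ equals the time of the last source-$c$ delivery plus the system times of the earlier source-$c$ deliveries. With $Y_{c,n}=I^{(n)}+B^{(n)}+U^{(n)}\one\{c_n=c\}$, this gives
\begin{align}\label{eq:sandwich}
\sum_{n=1}^NY_{c,n}\one\big\{c\in\{c_{n+1},\dots,c_N\}\big\}\le\Sigma_c\le\sum_{n=1}^NY_{c,n}.
\end{align}
The indicator is independent of $Y_{c,n}$, and its mean tends to one as $N-n\to\infty$. Moreover,
\begin{align}\label{eq:perstep}
\sum_c\frac{w_c\mu}{\mu_c}\E[Y_{c,n}]
=K\Big(1+\sum_c\mu_c\,\E\big[B^{(n)}+\omega_cU^{(n)}\,\big|\,c_n=c\big]\Big).
\end{align}
By \eqref{eq:perepisode}--\eqref{eq:perstep}, $\bar\Phi$ is at least \eqref{eq:minpaoi}. For rules, \eqref{eq:perstep} equals \eqref{eq:separate} for every $n$, so the two bounds in \eqref{eq:sandwich} show that $\bar\Phi$ equals \eqref{eq:separate}. This proves (a).

\subsubsection{Proof of Theorem~\ref{thm:paoi}(b)}

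Apply Lemmas~\ref{lem:switch} and~\ref{lem:regular} with $(\alpha,\beta,\gamma)=(1,\omega,0)$. Every minimizer is a threshold rule, with threshold zero in the DFR case. The threshold is finite because $H(x)>0$ for $x\ge\nu/\omega$.

The minimizing functions $g$ form a convex set, since they are those with equality in \eqref{eq:linear}. Averaging the functions $g$ of two different thresholds gives a rule with values in $(0,1)$ between these thresholds, which is not a threshold rule. Hence the minimizer is unique.

Let $g_\tau$ and $\varphi(\tau)$ denote $g$ and $b+\omega u$ under threshold $\tau$. Fix a level $\ell>0$. By Lemma~\ref{lem:regular}, the function $\kappa_\ell=1-(\ell-\omega x)q$ has a single dip, and it is positive for large $x$. Put
\begin{align*}
L(\tau)=\int\bar Fg_\tau\kappa_\ell,\qquad J(\tau)=\int_\tau^\infty e^{-\lambda x}\bar F\kappa_\ell .
\end{align*}
Then $L(\tau)$ has the sign of $\varphi(\tau)-\ell$, and
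\begin{align*}
L(0)=J(0),\qquad L'(\tau)=\lambda e^{\lambda\tau}J(\tau).
\end{align*}
The tail integral $J$ has a single dip $(y_1,y_2)$ with $y_2<\infty$. If $y_1>0$, then $L(0)=J(0)\ge0$. In fact $J(0)>0$, because a tail integral of this kind that starts at zero and is initially positive stays positive, in which case we take $y_1=y_2=0$. So $L>0$ on $[0,y_1]$ whenever $y_1>0$. After $y_1$, the function $L$ strictly decreases up to $y_2$ and then strictly increases.

Thus, for every $\ell$, the set $\{\varphi\le\ell\}$ is an interval and $\{\varphi=\ell\}$ has at most two points. This gives the strict monotonicity on both sides of $\tau^*$ and completes the proof of Theorem~\ref{thm:paoi}.

\subsection{Step 4: Minimization of the AoI}

\subsubsection{Reduction to a Linear Cost}

By Lemma~\ref{lem:formula},
\begin{align}\label{eq:objective}
\bar\Delta=\sum_cw_c(u_c-b_c)+KZ+\frac1Z\sum_c\mu_c\big(s_c+b_c^2-b_cu_c\big).
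\end{align}
For fixed admission probabilities, a minimizer exists by Lemma~\ref{lem:episode}. It also exists in setting (A), because $\bar\Delta\ge w_c(v_c-b_c)\ge w_c/\mu_c$ keeps each $\mu_c$ away from zero.

The gradient of \eqref{eq:objective} with respect to $(b_c,u_c,s_c)$ is $(\alpha_c,\beta_c,1)/v_c$, where
\begin{align}\label{eq:prices}
\alpha_c=\sum_{j\ne c}w_jv_j+2b_c-u_c-R,\qquad \beta_c=w_cv_c-b_c.
\end{align}
Evaluate these coefficients at a minimizer and hold them fixed. Since the attainable triples form a convex set,
\begin{align}\label{eq:firstorder}
p_c\ \text{minimizes}\ \alpha_cb+\beta_cu+s\ \text{over all rules of source }c.
\end{align}
This holds for arbitrary weights and laws, with fixed or optimized admission probabilities. Either coefficient can be negative, so Lemma~\ref{lem:regular} does not apply directly. We bound the coefficients by a comparison with the rules that minimize the mean episode length.

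\subsubsection{Signs of the Coefficients}

\begin{lemma}\label{lem:fast}
Let $\hat p$ minimize $b$, and mark its quantities with hats. Then
\begin{align}\label{eq:fast}
\hat s\le\hat b\hat u+\frac{\hat b-\hat u}{\lambda},\qquad\text{equivalently}\qquad
\hat m\le\hat b^2+\frac{\hat b-\hat u}{\lambda}.
\end{align}
For a fixed service law, $\hat b$ is nonincreasing in $\lambda$ and $\lambda\hat b$ is nondecreasing in $\lambda$.
\end{lemma}

\begin{Proof}
Apply Lemma~\ref{lem:switch} with $(\alpha,\beta,\gamma)=(1,0,0)$, so that $\kappa=1-\hat bq\le1$. If $H(x)>0$, let $x'\le\infty$ be the next zero of $H$. Then $\hat p=1$ a.e.\ on $(x,x')$, so
\begin{align*}
H(x)=\int_x^{x'}\hat\pi\kappa\le\int_x^\infty\hat\pi\hat p.
\end{align*}
The resulting upper bound also holds where $H\le0$. Integrating it over $x$ and using \eqref{eq:basic}, we obtain
\begin{align*}
\hat\varepsilon(\hat s-\hat b\hat u)=\int x\hat\pi\kappa=\int H\le\int x\hat\pi\hat p=\hat\varepsilon(\hat b-\hat u)/\lambda.
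\end{align*}

Next let $\lambda<\lambda'$. The inclusion $\mathcal G_\lambda\subset\mathcal G_{\lambda'}$ gives the first monotonicity statement. For the second, take $h\in\mathcal G_{\lambda'}$ and put $g(x)=h(\lambda x/\lambda')$. Then $g\in\mathcal G_\lambda$ and $\int fg\ge\int fh$, while
\begin{align*}
\lambda\int\bar Fg=\lambda'\int\bar F(\lambda'y/\lambda)h(y)\,dy\le\lambda'\int\bar Fh.
\end{align*}
Choosing $h$ optimal for $\lambda'$ completes the proof.
\end{Proof}

\begin{lemma}\label{lem:signs}
At every minimizer in setting (A) or (B), $\alpha_c>0$ and $\alpha_c+\beta_c\ge0$ for all $c$.
\end{lemma}

\begin{Proof}
Put $\delta=\sum_jw_jv_j-R$. By \eqref{eq:prices} and \eqref{eq:basic},
\begin{align}\label{eq:sum}
\alpha_c+\beta_c=\delta+b_c-u_c\ge\delta.
\end{align}

\textbf{Setting (A).} Decreasing $\mu_j$ is feasible and leaves all triples unchanged. Hence
\begin{align}\label{eq:admission}
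Z\frac{\partial\bar\Delta}{\partial\mu_j}=\delta b_j+m_j-w_jv_j^2\le0.
\end{align}
Divide by $v_j$ and sum over $j$. Since $\sum_jb_j/v_j=1-1/Z$, we obtain $-\delta/Z\le0$. Thus $\delta\ge0$ and $\alpha_c+\beta_c\ge0$. This also gives $\alpha_c>0$ if $\beta_c<0$.

Suppose that $\beta_c\ge0$, and drop the index $c$. By \eqref{eq:admission}, $m_j/v_j\le w_jv_j$ for all $j$. Hence $\alpha\ge2b-u-m/v$, that is,
\begin{align}\label{eq:alphav}
\alpha v\ge bv+(v-b)(b-u)-s.
\end{align}
Comparing $p$ with $\hat p$ in \eqref{eq:firstorder} gives
\begin{align*}
s\le\alpha(\hat b-b)+\beta(\hat u-u)+\hat s.
\end{align*}
We have $0<\hat u\le\hat b\le b$ and $0\le\beta\le v-b$, so $\beta(\hat u-u)\le(v-b)(b-u)$. Also $v\ge b+1/\lambda$, so \eqref{eq:fast} gives $\hat s<bv$. Substitution in \eqref{eq:alphav} yields $\alpha(v-b+\hat b)>0$, and hence $\alpha>0$.

\textbf{Setting (B).} Let hats also mark the system in which every source $j$ uses $\hat p_j$. Put $n_j=\lambda_j\hat b_j$, so that $\hat Z=1+\sum_jn_j$ and $\hat v_j=\hat Z\hat b_j/n_j$. Both $v_j$ and $v_j-b_j=(1+\sum_{i\ne j}\lambda_ib_i)/\lambda_j$ are at least their hatted values. Comparing the minimizer with the hatted system in \eqref{eq:formula} therefore gives
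\begin{align}\label{eq:compare}
CR+\sum_ju_j\le C\hat R+\sum_j\hat u_j.
\end{align}
By \eqref{eq:fast} and $0<\hat u_j\le\hat b_j$, the right side is at most
\begin{align*}
\frac C{\hat Z}\sum_j\big(n_j\hat b_j+\hat b_j-\hat u_j\big)+\sum_j\hat u_j
\le\frac C{\hat Z}\sum_jn_j\hat b_j+\max\Big\{1,\frac C{\hat Z}\Big\}\sum_j\hat b_j.
\end{align*}
The sources have a common law, so Lemma~\ref{lem:fast} shows that $n_j$ and $\hat b_j$ are oppositely ordered. Chebyshev's inequality gives $C\sum_jn_j\hat b_j\le(\hat Z-1)\sum_j\hat b_j$. Thus \eqref{eq:compare} implies
\begin{align*}
CR+\sum_ju_j\le\xi\sum_j\hat b_j,\qquad
\xi=\max\Big\{2-\frac1{\hat Z},\,1+\frac{C-1}{\hat Z}\Big\}<\max\{2,C\}.
\end{align*}
Using $u_c\le b_c$ and $b_c\ge\hat b_c$, we obtain
\begin{align}\label{eq:lower}
C\delta\ge\sum_j\hat v_j-\xi\sum_j\hat b_j,\qquad
C\alpha_c\ge\sum_{j\ne c}\hat v_j+(C+1)\hat b_c-\xi\sum_j\hat b_j.
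\end{align}

Let $\mathcal J$ be a set of $k\ge\max\{2,C-1\}$ sources. Chebyshev's inequality and the inequality between arithmetic and harmonic means give
\begin{align}\label{eq:subset}
\sum_{j\in\mathcal J}\hat v_j
\ge\frac{\hat Z}{k}\sum_{j\in\mathcal J}\hat b_j\sum_{j\in\mathcal J}\frac1{n_j}
\ge\frac{k\hat Z}{\hat Z-1}\sum_{j\in\mathcal J}\hat b_j
>\xi\sum_{j\in\mathcal J}\hat b_j,
\end{align}
where the last step uses $k\hat Z/(\hat Z-1)>k+k/\hat Z>\xi$. For $C\ge2$, taking all sources in \eqref{eq:subset} gives $\delta>0$, so $\alpha_c+\beta_c>0$ by \eqref{eq:sum}. We finish with the second bound in \eqref{eq:lower}.
\begin{itemize}
\item If $C\ge3$, use \eqref{eq:subset} with $\mathcal J=\{j:j\ne c\}$. Since $\xi<C+1$, we get $\alpha_c>0$.
\item If $C=2$, let $j$ be the other source. Since $\xi<2$, we have $2\alpha_c>\hat v_j+\hat b_c-2\hat b_j$. If $\lambda_c\le\lambda_j$, then $\hat b_c\ge\hat b_j$ and $\hat v_j\ge\hat b_j$. Otherwise $n_c\ge n_j$, so $\hat v_j\ge2\hat b_j$. In both cases $\alpha_c>0$.
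\item If $C=1$, then $\alpha_1\ge(2-\xi)\hat b_1>0$ and $\beta_1=1/\lambda_1>0$.
\end{itemize}
This proves the lemma.
\end{Proof}

\subsubsection{Proof of Theorem~\ref{thm:aoi}}

The last ingredient concerns the lognormal law when $\beta_c<0$.

\begin{lemma}\label{lem:lognormal}
Let $q$ be a lognormal hazard rate, $0<\eta\le\alpha$, and $\nu\ge\eta\alpha-\eta^2/2$. Then $\alpha+x-(\nu+\eta x)q(x)$ has a single dip.
\end{lemma}

\begin{Proof}
See Appendix~\ref{app:lognormal}.
\end{Proof}

Fix a minimizer and a source. By \eqref{eq:firstorder} and Lemma~\ref{lem:switch}, it suffices to show that
\begin{align*}
\kappa(x)=\alpha+x-(\nu-\beta x)q(x),\qquad \nu=\alpha b+\beta u+s,
\end{align*}
has a single dip, with $x_1=0$ in case (i). By Lemma~\ref{lem:signs}, $\alpha>0$ and $\alpha+\beta\ge0$.

\textbf{Regular laws with $\beta\ge0$.} Here $\nu>0$, and Lemma~\ref{lem:regular} applies. The inequality in (iv) is exactly $\beta\ge0$. This settles (iv), and also (i) and (ii) when $\beta\ge0$.

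\textbf{Cases (i) and (ii) with $\beta<0$.} Put $\eta=-\beta=b-wv$. Then $0<\eta\le\alpha$ and $\eta<b$, so
\begin{align}\label{eq:gap}
\nu-\eta\alpha=\alpha(b-\eta)+s-\eta u>s-\eta u.
\end{align}
By \eqref{eq:basic}, $s-\eta u\ge u^2/2-\eta u\ge-\eta^2/2$. Lemma~\ref{lem:lognormal} now settles (ii).

For (i), consider the probability density $\pi/(\varepsilon b)$. Under it, the functions $x$, $q(x)$ and $xq(x)$ have means $s/b$, $1/b$ and $u/b$. Since $q$ is nonincreasing, Chebyshev's inequality gives $s\ge bu$. Thus $\nu>\eta\alpha$ by \eqref{eq:gap}. The function $q(x)(\nu+\eta x)/(\alpha+x)$ is then strictly decreasing, so $\kappa$ has a single dip with $x_1=0$.

\textbf{Case (iii).} The function $\kappa/q=\alpha/q+x/q+\beta x-\nu$ is convex. It has a single dip unless it vanishes on an interval. If it does vanish on an interval, it is nonnegative everywhere, and $H(0)=0$ forces it to vanish identically. Then $1/q$ and $x/q$ are both affine, so $q$ is constant and case (i) applies. This completes the proof of Theorem~\ref{thm:aoi}.

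\section{Examples}\label{sec:examples}

\subsection{Service Time Distributions}\label{sec:laws}

Regularity and condition (iii) do not depend on the time scale, so we use unit scale. We write $k$ for the shape parameter, and we use the fact that a mixture of log-convex functions is log-convex.

\begin{itemize}
\item \emph{Weibull.} Here $q(x)=kx^{k-1}$, so $\ln q$ is affine in $\ln x$. Condition (iii) holds for $k\ge2$.
\item \emph{Gamma.} Here $1/q(x)=\int(1+t/x)^{k-1}e^{-t}\,dt$. For $k\le1$, the law is DFR. For $k\ge1$, the integrand is log-convex in $\ln x$, so the law is regular. For $k\ge2$, both $(1+t/x)^{k-1}$ and $x(1+t/x)^{k-1}$ are convex in $x$, which gives (iii).
\item \emph{Log-logistic, $k>2$.} Here $1/q(x)=(x^{1-k}+x)/k$. It is log-convex in $\ln x$, and (iii) holds.
\item \emph{Lognormal.} With $z=(\ln x)/\sigma$, we have $1/q(x)=\sigma x\int e^{-zt-t^2/2}\,dt$. It is log-convex in $\ln x$, so the law is regular.
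\end{itemize}

Of the fifteen distributions examined in \cite{source}, only the deterministic one lacks a density. The other fourteen are regular. Theorem~\ref{thm:paoi} covers all fourteen, and so does Theorem~\ref{thm:aoi} for $C=1$. Conditions (i)--(iii) cover thirteen of them for every $C$. The remaining one is the Weibull law with $k=1.5$.

\begin{remark}
For a Weibull law with $1<k<2$, the function $\kappa$ associated with \eqref{eq:firstorder} is a nonzero combination of $1$, $x^{k-1}$, $x$ and $x^k$. By Descartes' rule of signs, it has at most three positive zeros. Since $H(0)=H(\infty)=0$, Rolle's theorem leaves at most two zeros of $H$ in $(0,\infty)$. An AoI-optimal rule therefore takes only the values $0$ and $1$ and switches at most twice, even if (iv) fails.
\end{remark}

\subsection{A Single-Source Counterexample}

Regularity in Theorem~\ref{thm:paoi}(b) cannot be replaced by monotonicity of the hazard rate.

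\begin{proposition}
Let $C=1$ and $\lambda=a=1$. Let $q(x)=1$ for $x<0.8$ and $q(x)=\theta$ for $x\ge0.8$. For all sufficiently large $\theta$, no threshold rule minimizes the PAoI.
\end{proposition}

\begin{Proof}
The PAoI is $1+b+u$. As $\theta\to\infty$, the integrals \eqref{eq:bus} give
\begin{align*}
\E[S]&\to1-e^{-0.8}=0.550\ldots,\\
b_{\rm FP}&\to\frac{1-e^{-1.6}}{1+e^{-1.6}}=0.664\ldots,\\
u_{\rm FP}&\to\frac{1+0.6\,e^{-1.6}}{2(1+e^{-1.6})}=0.466\ldots.
\end{align*}
For large $\theta$, FP is therefore worse than NP, for which $b+u=2\E[S]$.

Every rule has $b\ge\E[S]$, by Chebyshev's inequality for $1/q$ and $g$ under the density $f$. Every rule also has $u\ge u_{\rm FP}$, by the same inequality for $x$ and $e^xg(x)$ under the density proportional to $e^{-x}f(x)$. Hence $\nu=\min(b+u)>1$ for large $\theta$.

It follows that $\kappa(x)=1-\nu+x<0$ near zero, so $H>0$ just to the right of zero. By Lemma~\ref{lem:switch}, an optimal rule equals one there. The only such threshold rule is FP, which is not optimal.
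\end{Proof}

\subsection{A Dual-Source Counterexample}

Theorem~\ref{thm:aoi} can fail if the admission probabilities are fixed and the laws differ. In the next example, source~1 lowers the sum AoI by prolonging its own episodes, which delays the very long episodes of source~2.

\begin{proposition}
Let $C=2$, $w_1=w_2=1/2$ and $a_1=a_2=1$. Let $\lambda_1=1$ and let $S_1$ have a fixed lognormal law. Let $\lambda_2=d^{-1/2}$ and let $S_2$ be exponential with mean $d$. For all sufficiently large $d$, no minimizer of $\bar\Delta$ over rules gives source~1 a threshold rule.
\end{proposition}

\begin{Proof}
Under every rule, $b_2=d$ and $m_2=d^2$. The triple of source~1 lies in a compact set that does not depend on $d$. Hence $v_1=Z=\sqrt d+O(1)$, while $v_2$ and $R$ both equal $d+O(\sqrt d)$. By \eqref{eq:prices},
\begin{align*}
\alpha_1=-d/2+O(\sqrt d),\qquad\beta_1=O(\sqrt d).
\end{align*}
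Apply Lemma~\ref{lem:switch} to \eqref{eq:firstorder}. Since $q_1(0+)=0$, we have $\kappa(0+)=\alpha_1<0$ for large $d$. So $p_1=1$ near zero, and the only possible threshold rule is FP.

Under FP, $\pi_1$ and $b_1$ do not depend on $d$, and for each fixed $x$,
\begin{align*}
\frac{H(x)}d\to-\frac12\int_x^\infty\pi_1(1-b_1q_1).
\end{align*}
The lognormal hazard rate tends to zero at infinity, so this limit is negative for some fixed $x$. For large $d$, Lemma~\ref{lem:switch} then requires $p_1=0$ near that point, which rules out FP.
\end{Proof}

\section{Conclusions}\label{sec:conclusions}

We turned the performance formulas of \cite{source} into optimality theorems. The weighted PAoI problem separates across sources even among causal self-preemptive policies, and for regular laws it is solved by one threshold per source. For the weighted AoI, thresholds are optimal among elapsed-time rules under the conditions of Theorem~\ref{thm:aoi}, which include sources with equal weights, a common lognormal law and arbitrary rates. We have not determined whether the AoI-optimal thresholds are unique, how much is gained in AoI by observing the ages, or which rules are optimal when sources may preempt one another.

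\appendices

\section{Proof of Lemma~\ref{lem:lognormal}}\label{app:lognormal}

Put $r=\nu/\eta$. The hypotheses give $r\ge\alpha-\eta/2\ge\alpha/2\ge\eta/2$. Let
\begin{align*}
M(x)=\frac{\eta(r+x)}{\alpha+x},\qquad D=\bar F-Mf.
\end{align*}
The function in the lemma has the sign of $D$, and $D(\infty)=0$. Differentiation gives
\begin{align*}
D'=-\frac{Mf}{x}\,G,\qquad G=\chi+\frac{xf'}f,\qquad \chi=\frac{x(1+M')}M.
\end{align*}
Thus $D$ is the tail integral of a positive function times $G$. By the observation at the start of Step~2, it is enough to prove that $G$ has a single dip.

For a lognormal density, $xf'/f$ equals $-\sigma^{-2}\ln x$ plus a constant. Therefore
\begin{align}\label{eq:Gprime}
xG'=x\chi'-\sigma^{-2}.
\end{align}
Put $P=(\alpha+\eta-r)/r$ and $Q=\eta/\alpha$. Then $0<Q\le1$. Also $P\le3$, because $\alpha+\eta-r\le3\eta/2$ and $r\ge\eta/2$. With $\zeta(t)=(1-t)/(1+t)^3$, direct calculation gives
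\begin{align*}
\eta\chi&=x+\frac{Px}{1+x/r}-\frac{Qx}{1+x/\alpha},\\
\eta\chi'&=1+\frac P{(1+x/r)^2}-\frac Q{(1+x/\alpha)^2},\\
\eta(x\chi')'&=1+P\zeta(x/r)-Q\zeta(x/\alpha).
\end{align*}
For $t>0$ we have $-1/27\le\zeta(t)<(1+t)^{-2}<1$. For $t\ge1/2$ we have $\zeta(t)\le4/27$.

We claim that $(x\chi')'>0$ wherever $\chi'>0$.
\begin{itemize}
\item If $P\le0$, the bound $\zeta(t)<(1+t)^{-2}$ gives $(x\chi')'\ge\chi'>0$.
\item If $P>0$ and $x\le r$, then $\eta(x\chi')'\ge1-Q\zeta(x/\alpha)>0$.
\item If $P>0$ and $x>r$, then $x/\alpha>1/2$, so $\eta(x\chi')'\ge1-3/27-4/27>0$.
\end{itemize}
By the claim and \eqref{eq:Gprime}, $xG'$ has a positive derivative at each of its zeros. It is negative near zero and positive for large $x$, so it has exactly one zero. Hence $G$ strictly decreases and then strictly increases, and it has a single dip. \hfill$\blacksquare$

\end{document}
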